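# A Short Convergence Proof for the Stochastic Majorize-Minimize Subspace Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Majorization-minimization (MM) subspace methods are often run with noisy gradients. The search subspace then depends on the noise, so an unbiased gradient may yield a biased step. Fest and Chouzenoux [1] state that the objective values nevertheless converge almost surely, and that the gradient vanishes along a subsequence. Their argument combines spectral bounds on a random, possibly singular preconditioner with the Robbins-Siegmund lemma. This note gives a complete proof that needs neither. Comparing the subspace step with a plain gradient step gives an inequality valid on each trajectory, and a telescoping sum concludes. No martingale convergence theorem is used. The same argument dispenses with bounded gradients and square-summable stepsizes, and tolerates more noise, as illustrated on binary classification.**

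***Index Terms*—Stochastic optimization, Majorization-Minimization, subspace methods, almost sure convergence, elementary proof.**

## I. Introduction

Many estimation tasks in learning and imaging take the form

$$\text{minimize}_{x\in\mathbb R^N}\ F(x), \tag{1}$$

where $F:\mathbb R^N\to\mathbb R$ is differentiable, possibly non-convex, and $\nabla F$ is only observed up to a random error. For the stochastic gradient method, the step is linear in this error, and almost sure convergence is well understood [3], [4].

Quadratic MM methods instead minimize an upper model of $F$, often over a small subspace [5]. Stochastic MM schemes were studied in [6], with averaged surrogates, and in [7], for penalized least squares. Fest and Chouzenoux [1] treat general smooth objectives, and develop their scheme further under the name SABRINA [2]. The proof outlined in [1] views the iteration as a preconditioned gradient step. It bounds the preconditioner from above, and from below on a random subspace, derives a stochastic descent relation, and applies the Robbins-Siegmund lemma [8].

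This note proves the main result of [1], its Theorem 1, under the same assumptions and from first principles. The proof uses one property of the search direction: on the noisy model, it does at least as well as a gradient step. The results of [1] on the convergence of the iterates are also recovered, in a stronger form.

Section II recalls the algorithm. Section III contains the proofs and their relation to earlier work. Section IV treats logistic regression, and Section V concludes.

## II. Problem formulation

### A. Quadratic majorization

Write $\|d\|_A^2=d^\top Ad$. As in [1], symmetric positive definite matrices $A(y)$ are given such that, for all $x,y\in\mathbb R^N$,

$$F(x)\le F(y)+\nabla F(y)^\top(x-y)+\tfrac12\|x-y\|^2_{A(y)}. \tag{2}$$

### B. Stochastic subspace MM scheme

Fix $x_0\in\mathbb R^N$ and positive deterministic stepsizes $(\gamma_k)_{k\in\mathbb N}$. At iteration $k$, one sets $A_k=A(x_k)$ and observes

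$$g_k=\nabla F(x_k)+\epsilon_k. \tag{3}$$

One then selects a matrix $D_k\in\mathbb R^{N\times M_k}$ of full column rank, and performs

$$x_{k+1}=x_k+\gamma_kd_k,\qquad d_k=-D_k(D_k^\top A_kD_k)^{-1}D_k^\top g_k. \tag{4}$$

This is scheme (9)-(10) of [1]. The matrix $D_k$ may depend on $\epsilon_k$, as in the memory gradient choice $D_k=[-g_k\mid x_k-x_{k-1}]$.

### C. Link with model minimization

By construction,

$$d_k\ \text{ minimizes }\ q_k(d):=g_k^\top d+\tfrac12\|d\|_{A_k}^2\ \text{ over }\operatorname{Ran}D_k. \tag{5}$$

Indeed, $u\mapsto q_k(D_ku)$ is convex, and its gradient vanishes at $u=-(D_k^\top A_kD_k)^{-1}D_k^\top g_k$. The explicit formula for $d_k$ will not be needed again.

## III. Asymptotical analysis

On a probability space $(\Omega,\mathcal F,P)$, let $\mathcal F_0$ be trivial and $\mathcal F_k=\sigma(\epsilon_0,x_1,\dots,\epsilon_{k-1},x_k)$ for $k\ge1$. Write $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_k)$. Recall that $\mathbb E_kS\in[0,+\infty]$ is defined for every nonnegative random variable $S$, and that $S$ is almost surely (a.s.) finite if $\mathbb E_kS$ is.

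### A. Assumptions

The following hypotheses are those of [1]. Relations involving random quantities hold a.s. for every $k\in\mathbb N$.

*Assumption 1:* $F$ is differentiable and coercive, and $\|\nabla F(x_k)\|\le G$ for some constant $G$.

*Assumption 2:* $\eta I_N\preceq A_k\preceq\nu I_N$ for some constants $0<\eta\le\nu$.

*Assumption 3:* (i) $\operatorname{rank}D_k=M_k$. (ii) $g_k\in\operatorname{Ker}(D_k^\top)^\perp=\operatorname{Ran}D_k$.

*Assumption 4:* (i) $\mathbb E_k\epsilon_k=0$. (ii) $\mathbb E_k\|\epsilon_k\|^2\le C^2\|\nabla F(x_k)\|^2$, where

$$0\le C<C_{\max}:=\tfrac12\big(\sqrt{1+4\eta/\nu}-1\big).$$

*Assumption 5:* $\sum_k\gamma_k=+\infty$ and $\sum_k\gamma_k^2<+\infty$.

The condition $C<C_{\max}$ means $C^2+C<\eta/\nu$. It forces $C<1$, and hence

$$\theta:=2C^2\nu/\eta<1. \tag{6}$$

### B. Convergence results

The first step involves no expectation, so the dependence of $D_k$ on the noise plays no role.

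**Lemma 1:** *Under Assumptions 2 and 3, if $\gamma_k<1$, then a.s.*

$$\frac{F(x_{k+1})-F(x_k)}{\gamma_k}\le-\frac{\|g_k\|^2}{2\nu}+\frac{\|\epsilon_k\|^2}{2(1-\gamma_k)\eta}. \tag{7}$$

*Proof:* The vector $-g_k/\nu$ is a competitor in (5), and $A_k\preceq\nu I_N$. Therefore

$$q_k(d_k)\le q_k(-g_k/\nu)\le-\frac{\|g_k\|^2}{2\nu}. \tag{8}$$

By (2) and (3), the left side of (7) is at most

$$(g_k-\epsilon_k)^\top d_k+\frac{\gamma_k}2\|d_k\|_{A_k}^2=q_k(d_k)+\Big[-\epsilon_k^\top d_k-\frac{1-\gamma_k}{2}\|d_k\|^2_{A_k}\Big].$$

With $c=(1-\gamma_k)\eta$, the bracket is at most $-\epsilon_k^\top d_k-\frac c2\|d_k\|^2\le\|\epsilon_k\|^2/(2c)$. ∎

The main result follows because, on average, the positive term of (7) is only a fraction of the negative one.

**Theorem 1** ([1, Theorem 1])**:** *Let $(x_k)_{k\in\mathbb N}$ be generated by (4), under Assumptions 1-5. Then:*

*(i) $(F(x_k))_{k\in\mathbb N}$ converges a.s. to an a.s. finite random variable.*

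*(ii) $\liminf_{k\to+\infty}\|\nabla F(x_k)\|=0$ a.s.*

*Proof:* Being continuous and coercive, $F$ is bounded below. Define the nonnegative variables

$$V_k=F(x_k)-\inf F,\qquad a_k=\frac{\gamma_k\|g_k\|^2}{2\nu},\qquad b_k=\frac{\gamma_k\|\epsilon_k\|^2}{\eta}.$$

Since $\gamma_k\to0$, there is $K\ge1$ such that $\gamma_k\le1/2$ for all $k\ge K$. For these $k$, Lemma 1 gives

$$V_{k+1}+a_k\le V_k+b_k. \tag{9}$$

The noise is centered, so

$$\mathbb E_k\|g_k\|^2=\|\nabla F(x_k)\|^2+\mathbb E_k\|\epsilon_k\|^2. \tag{10}$$

Together with Assumption 4(ii), this yields

$$\frac{\gamma_k\|\nabla F(x_k)\|^2}{2\nu}\le\mathbb E_ka_k<+\infty,\qquad\mathbb E_kb_k\le\theta\,\mathbb E_ka_k. \tag{11}$$

Hence (9) implies $\mathbb E_kV_{k+1}+(1-\theta)\mathbb E_ka_k\le V_k$. Apply $\mathbb E_K$. By induction $\mathbb E_KV_k\le V_K<+\infty$, and telescoping gives

$$\sum_{k\ge K}\mathbb E_Ka_k\le\frac{V_K}{1-\theta}<+\infty.$$

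By (11) and monotone convergence, each of the following three series has a finite conditional expectation given $\mathcal F_K$. Thus, a.s.,

$$\sum_{k\ge K}a_k<+\infty,\qquad\sum_{k\ge K}b_k<+\infty,\qquad\sum_{k\ge K}\gamma_k\|\nabla F(x_k)\|^2<+\infty. \tag{12}$$

By (9), the nonnegative sequence $\big(V_k+\sum_{j\ge k}b_j\big)_{k\ge K}$ is nonincreasing, so it converges. The tails $\sum_{j\ge k}b_j$ tend to $0$, which proves (i). The last series in (12) and $\sum_k\gamma_k=+\infty$ prove (ii). ∎

The proof of the main theorem is now complete. The behaviour of the iterates follows from (12) by deterministic arguments.

**Theorem 2:** *Under the assumptions of Theorem 1, the following hold a.s.*

*(i) The sequence $(x_k)_{k\in\mathbb N}$ is bounded, and all its cluster points are stationary points of $F$.*

*(ii) If each level set $\{F=v\}$, $v\in\mathbb R$, contains finitely many stationary points, then $(x_k)_{k\in\mathbb N}$ converges to a stationary point. This point is a minimizer if $F$ is convex.*

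*Proof:* Fix a trajectory on which Assumptions 2-3, Theorem 1 and (12) hold. It is bounded, by Theorem 1(i) and coercivity. From $q_k(d_k)\le0$ we get $\|d_k\|\le2\|g_k\|/\eta$. Then (12), the boundedness of the stepsizes and the Cauchy-Schwarz inequality give

$$\|x_{k+1}-x_k\|\to0,\qquad\sum_k\|\nabla F(x_k)\|\,\|x_{k+1}-x_k\|<+\infty. \tag{13}$$

(i) Let $z$ be a cluster point. We claim that $(x_k,\nabla F(x_k))\to(z,0)$ along a subsequence. Otherwise, there is $\delta>0$ such that, for all large $k$, $\|x_k-z\|<\delta$ implies $\|\nabla F(x_k)\|\ge\delta$. By (13), the steps starting in the ball $B(z,\delta)$ then have finite total length. Take $n$ large, with $\|x_n-z\|<\delta/2$, such that those of index at least $n$ have total length below $\delta/2$. By induction, $x_k\in B(z,\delta)$ for all $k\ge n$. This contradicts Theorem 1(ii) and proves the claim.

Now use (2) with $y=x_k$ and $A_k\preceq\nu I_N$, and pass to the limit along the subsequence. This gives $F(x)\le F(z)+\frac\nu2\|x-z\|^2$ for all $x$. So $z$ maximizes $F-\frac\nu2\|\cdot-z\|^2$, and $\nabla F(z)=0$.

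(ii) The cluster points are stationary and lie at the level $\lim_kF(x_k)$, so there are finitely many. Surround them by disjoint closed balls. Eventually, all iterates lie in these balls and, by (13), the steps are too short to pass from one ball to another. Hence there is a single cluster point, and the bounded sequence converges to it. Finally, a stationary point of a convex function is a minimizer. ∎

Statement (ii) contains both parts of [1, Theorem 2]. The first part assumes that the level sets themselves are finite. The second assumes convexity in addition to the finiteness condition used here.

### C. Discussion about the assumptions

The proofs never use the bound $G$, and they use $\sum_k\gamma_k^2<+\infty$ only to make the stepsizes eventually small. Keeping track of the constants gives the following extension.

**Proposition 1:** *Theorems 1 and 2 remain true without the gradient bound in Assumption 1, and with the two conditions $C<C_{\max}$ and $\sum_k\gamma_k^2<+\infty$ replaced by*

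$$\limsup_{k\to+\infty}\gamma_k<1-\frac\nu\eta\,\frac{C^2}{1+C^2}. \tag{14}$$

*Proof:* Take $\bar\gamma$ strictly between the two sides of (14), and $K\ge1$ such that $\gamma_k\le\bar\gamma$ for $k\ge K$. Lemma 1 gives (9) with $b_k=\gamma_k\|\epsilon_k\|^2/(2(1-\bar\gamma)\eta)$. Identity (10) needs no uniform gradient bound, since it holds on each event $\{\|\nabla F(x_k)\|\le n\}\in\mathcal F_k$. With the variance bound, it gives $\mathbb E_k\|\epsilon_k\|^2\le\frac{C^2}{1+C^2}\mathbb E_k\|g_k\|^2$. So (11) holds with

$$\theta=\frac{\nu C^2}{(1-\bar\gamma)\,\eta\,(1+C^2)}<1.$$

The rest of both proofs is unchanged. ∎

For vanishing stepsizes, (14) reads

$$C<C_\star:=\sqrt{\eta/(\nu-\eta)},$$

with no restriction on $C$ when $\eta=\nu$. For ill-conditioned metrics, $C_\star\sim\sqrt{\eta/\nu}$, whereas $C_{\max}\sim\eta/\nu$. Whenever $C<C_\star$, small constant stepsizes are allowed too. No optimality is claimed for $C_\star$.

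### D. Link to existing works

The closest works are [1] and its journal sequel [2]. The comparison below concerns the route outlined in [1]; I have not checked it against the detailed proofs of [2].

That route starts from two spectral estimates on $B_k=D_k(D_k^\top A_kD_k)^{-1}D_k^\top$ [1, Lemma 1]. To turn them into a descent relation, one must bound the conditional mean of $\nabla F(x_k)^\top B_kg_k$, in which $B_k$ and $g_k$ are dependent, and control the second-order term of (2). The conclusion then rests on [8], and through it on the supermartingale convergence theorem.

The present proof simplifies each of these stages:

- The one-line comparison (8) replaces the study of $B_k$.
- Completing one square handles the cross term and the second-order term together. Only $\|g_k\|^2$ and $\|\epsilon_k\|^2$ remain to be averaged, and neither involves $D_k$.
- Inequality (9) bounds the increases of $F(x_k)$ on each trajectory. The convergence of a monotone real sequence therefore replaces [8].

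The individual devices are classical. Inequality (8) is a form of the Cauchy decrease of trust-region methods [9, Ch. 4], used with stochastic gradients in [10]. Measuring progress with the noisy gradient, and absorbing the error into spare curvature by Young's inequality, both occur in stochastic proximal methods; see the proof of [11, Theorem 2]. Telescoping expected decreases is standard [4], as is adding a summable tail to make a sequence monotone. The proof of Theorem 2 uses an excursion argument in the spirit of [3], and Ostrowski's observation on sequences with vanishing steps [12]. Convergence of stochastic iterates under the Kurdyka-Łojasiewicz property, a different hypothesis, is studied in [13].

The contribution of this note is the combination (7), (11), which handles a noise-dependent subspace and reduces Theorem 1 to the convergence of nonnegative series.

## IV. Application to supervised classification

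Let the rows of $L\in\mathbb R^{m\times N}$ be feature vectors multiplied by their labels $\pm1$, and let $\mu>0$. The loss considered in [1] is

$$F(x)=\frac1m\sum_{i=1}^m\log\big(1+e^{-[Lx]_i}\big)+\frac\mu2\|x\|^2.$$

Set $\lambda=\|L\|^2/(4m)$, and take any majorant metric with $\mu I_N\preceq A(x)\preceq(\mu+\lambda)I_N$, the bounds used in [1, Eq. (15)]. One example is $A\equiv L^\top L/(4m)+\mu I_N$, which dominates the Hessian of $F$.

The function $F$ is strongly convex. Under Assumptions 3-5, Proposition 1 thus gives a.s. convergence to its minimizer, with $C_{\max}$ replaced by $C_\star=\sqrt{\mu/\lambda}$. The parameters reported in [1] lead to the following rounded thresholds.

| Dataset | $\lambda$ | $\mu$ | $C_{\max}$ | $C_\star$ |
|---|---|---|---|---|
| `rcv1` | $5.5\times10^{-3}$ | $1$ | $0.62$ | $13.5$ |
| `a8a` | $1.6$ | $0.1$ | $0.056$ | $0.25$ |

These guarantees are asymptotic. They are compatible with the oscillations observed in [1] over finite runs when $C\ge C_{\max}$.

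## V. Conclusion

The almost sure convergence theorem for the stochastic MM subspace scheme follows from one comparison with a gradient step, one completed square and one telescoping sum. The same proof works under weaker assumptions on the gradients, the stepsizes and the noise. Since the direction enters only through the bound $q_k(d_k)\le-\|g_k\|^2/(2\nu)$, the results also apply to any inexact model minimization that achieves this bound.
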